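# Optimal Generalization Bounds for Stochastic Gradient Langevin Dynamics: The Limits of Information Leakage Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2021) used Rényi privacy to bound the generalization error of Stochastic Gradient Langevin Dynamics (SGLD) by $O(C\sqrt{\mathcal E}/n)$. Here $C$ bounds the loss, $L$ bounds its gradient, $n$ is the sample size, and $\mathcal E=L^2\sum_t\alpha_t$ for step sizes $\alpha_t$. Their one-step lemma assumes small steps, while their theorems are stated for all steps. We determine the best possible bound in these parameters, up to absolute constants, for every batch size. For batch size one it is
$$C\min\Big\{1,\ \frac1n\Big(\sqrt{\mathcal E}+\frac{\mathcal E}{\log^2(e+\mathcal E)}\Big)\Big\}.$$
Overfitting therefore begins at $\mathcal E\asymp n\log^2n$. Earlier bounds that allow arbitrary steps stop at $\mathcal E\asymp n$, and worst-case privacy is lost at $\mathcal E\asymp n\log n$. In particular, there are step sizes at which SGLD generalizes for every loss and distribution, although neither Rényi privacy nor individual mutual information can certify it.

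## 1 Introduction

A central question of learning theory is why models trained on non-convex losses perform well on new data. The size of the hypothesis space rarely answers it, so one looks for bounds that depend on the algorithm. SGLD (Welling and Teh 2011) is a standard test case, because its injected noise limits what each step can reveal about the data.

The known worst-case bounds depend on the step sizes mainly through the *budget* $\mathcal E=L^2\sum_t\alpha_t$. Stability arguments give $O(C\sqrt{\mathcal E}/n)$ when the steps are small (Mou et al. 2018; Li, Luo, and Qiao 2020). Information-theoretic arguments allow arbitrary steps and give $O(C\sqrt{\mathcal E/(nb)})$ for batch size $b$ (Negrea et al. 2019). When $b=1$, the first bound is informative up to $\mathcal E\approx n^2$ and the second only up to $\mathcal E\approx n$.

Wu et al. (2021) base both approaches on one quantity, the Rényi divergence between the outputs on adjacent datasets. Their Theorems 2 and 3 state the fast rate without restricting the steps, although their Lemma 1 does restrict them. They also suggest that finer privacy notions could improve the bounds. This leaves two questions. What is the best bound in terms of $C$, $n$, $b$ and $\mathcal E$? Does privacy leakage determine it?

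In this paper we answer both. With $\Lambda=\log(e+\mathcal E/b^2)$, the worst-case generalization error has order
$$C\min\Big\{1,\ \frac1n\Big(\sqrt{\mathcal E}+\frac{\mathcal E}{\Lambda(b+\Lambda)}\Big)\Big\}.$$
The worst-case leakage of a single example, in total variation, has the same form with $b\Lambda$ in place of $\Lambda(b+\Lambda)$. For small batches, privacy can therefore fail while generalization is still guaranteed.

The two logarithms have different sources. Identifying one example among $n$ takes about $\log n$ nats. These are written at the scale of one step's noise, and they must be enlarged repeatedly to survive the noise of later steps. Each doubling of their age costs a constant amount of budget per nat, and there are about $\log n$ doublings. Our upper bound shows that no loss avoids this cost, in any dimension. We then construct a smooth bounded loss that attains it, with a constant step size and no regularizer.

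## 2 Theoretical Framework

### 2.1 Preliminaries

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from $\mathcal D$. The loss $\ell(z,w)$ is differentiable in $w$, with $|\ell|\le C$ and $\|\nabla_w\ell\|\le L$. Fix a batch size $1\le b<n$ and put $\tau=b/n$. Starting from a fixed $w_0$, SGLD performs
$$w_t=w_{t-1}-\frac{\alpha_t}{b}\sum_{i\in B_t}\nabla\ell(z_i,w_{t-1})+\sqrt{2\alpha_t}\,\xi_t,\qquad t=1,\dots,T.\tag{1}$$
The $\xi_t$ are standard Gaussian vectors, the $B_t$ are uniform $b$-subsets of $[n]$, and all are independent. We use batches of exactly $b$ examples throughout. Wu et al. state their generalization theorems for batch size $b$, but phrase their one-step lemma for Poisson sampling.

Write $\mathcal A(S)$ for the law of $w_T$, and $L_{\mathcal D}$ and $L_S$ for the population and empirical risks. The generalization error is $\mathrm{gen}=\mathbb E[L_{\mathcal D}(w_T)-L_S(w_T)]$. We set
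$$p_t=\alpha_tL^2,\qquad \mathcal E=\sum_tp_t,\qquad \Lambda=\log(e+\mathcal E/b^2),$$
and call $p_t>0$ the *length* of step $t$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

**Definition 1 (Leakage).** Let $S^{-i}$ be $S$ with its $i$-th example removed. The leakage of that example is $\delta_i(S)=\mathrm{TV}(\mathcal A(S),\mathcal A(S^{-i}))$.

This is the advantage of the best membership attack that sees $w_T$ and knows the other examples. For given $(n,b,\mathcal E)$, define
$$G=\sup\frac{|\mathrm{gen}|}{C},\qquad \Delta_{\rm avg}=\sup\frac1n\sum_i\delta_i(S),\qquad \Delta_{\max}=\sup\max_i\delta_i(S).$$
The suprema range over all dimensions, losses, distributions or datasets, and schedules of budget $\mathcal E$. They are non-decreasing in $\mathcal E$, because $L$ is only an upper bound.

The function $L_{\mathcal D}(w)-\ell(z_i,w)$ takes values in $[-2C,2C]$ and has mean zero when $w\sim\mathcal A(S^{-i})$. Hence
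$$G\le4\Delta_{\rm avg}\le4\Delta_{\max}.\tag{2}$$

For the upper bounds we fix $S$ and put $x_t=Lw_t/\sqrt2$. Then (1) becomes
$$x_t=x_{t-1}+p_tu_t+\sqrt{p_t}\,\xi_t,\tag{3}$$
where $u_t$ is an average of $b$ vectors of norm at most one and is a function of $(x_{t-1},B_t)$.

### 2.2 Stability-based Theory

We first record what the usual accounting for subsampled Gaussian noise gives (Abadi et al. 2016; Mou et al. 2018). To *ban* $i$ at step $t$ is to condition $B_t$ on not containing $i$. Let $P_i^R$ be the law of the output when $i$ is banned at the steps in $R$. Then $\delta_i(S)=\mathrm{TV}(P_i^\emptyset,P_i^{[T]})$.

**Lemma 1 (Composition).** Let $R,R'\subseteq[T]$ be disjoint.

(a) $\mathrm{TV}(P_i^R,P_i^{R\cup R'})\le\tau|R'|$.

(b) If $p_t\le\theta b^2$ for all $t\in R'$, then $\mathrm{TV}(P_i^R,P_i^{R\cup R'})\le e^{2\theta}\sqrt{2\mathcal E}/n$.

**Proof:** Draw a uniform batch avoiding $i$ and, with probability $\tau$, replace a uniformly chosen member by $i$. The result is a uniform batch, so this coupling proves (a).

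The replacement shifts the Gaussian in (3) by at most $2\sqrt{p_t}/b$ standard deviations. By joint convexity and $\mathrm{KL}\le\chi^2$, the divergence of the unbanned transition from the banned one is at most
$$\tau^2\big(e^{4p_t/b^2}-1\big)\le4e^{4\theta}p_t/n^2.$$
The chain rule and Pinsker's inequality give (b). ∎

**Theorem 1.** $\displaystyle\Delta_{\max}\lesssim\frac1n\Big(\sqrt{\mathcal E}+\frac{\mathcal E}{b\Lambda}\Big)$.

**Proof:** Put $y=\mathcal E/b^2$ and $\theta=\Lambda/8$. At most $8y/\Lambda$ steps have $p_t>\theta b^2$. Applying Lemma 1(a) to those steps and Lemma 1(b) to the rest gives
$$\delta_i(S)\le\frac{8\mathcal E}{nb\Lambda}+\frac{(e+y)^{1/4}\sqrt{2\mathcal E}}{n}.$$
Finally, $(e+y)^{1/4}\lesssim1+\sqrt y/\Lambda$. ∎

### 2.3 Information-based Theory

Theorem 1 will turn out to be tight. To improve the generalization bound, we show that the iterate cannot retain information about many examples at that rate.

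A *window* is a set $J=\{s+1,\dots,t\}$ of consecutive steps. Its length, increment and mean drift are
$$p_J=\sum_{r\in J}p_r,\qquad Y_J=x_t-x_s,\qquad \bar u_J=\frac1{p_J}\sum_{r\in J}p_ru_r.$$
The information it retains about its batches $B_J=(B_r)_{r\in J}$ is
$$\iota(J)=I(B_J;x_t\mid x_s).$$
Let $\mathcal G_J$ be generated by $x_0,\dots,x_s$ and *all* the batches. Write $\gamma_p=\mathcal N(0,pI)$ and define
$$k(J)=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y_J\mid\mathcal G_J)\,\|\,\gamma_{p_J}\big),\qquad \Phi(J)=k(J)+p_J\,\mathbb E\|\bar u_J\|^2.$$
For adjacent windows, put $D(J,J')=\Phi(J)+\Phi(J')-\Phi(J\cup J')$. We set $\Phi(\emptyset)=\iota(\emptyset)=0$. For a single step, the variational bound on mutual information gives
$$\iota(\{t\})\le k(\{t\})=\tfrac12p_t\,\mathbb E\|u_t\|^2\le p_t/2.\tag{4}$$

The next lemma shows that a window can retain information only if $\Phi$ decreases when neighboring windows are merged.

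**Lemma 2 (Cost of retaining information).**

(a) $D\ge0$ and $0\le\Phi(J)\le2p_J$.

(b) If $J_0,J_1,J_2$ are successive adjacent windows with lengths in $[h/2,3h]$, then
$$\iota(J_1)\lesssim D(J_1,J_2)+D(J_0,J_1\cup J_2).$$

**Proof:** Let $J=J_1\cup J_2$ be a union of nonempty adjacent windows, and put
$$\mathcal G=\mathcal G_J,\qquad \rho=p_{J_1}/p_J,\qquad \sigma^2=p_{J_1}p_{J_2}/p_J.$$
Under $\gamma_{p_{J_1}}\otimes\gamma_{p_{J_2}}$, the first component given the sum $y$ has law $\mathcal N(\rho y,\sigma^2I)$. Define
$$\nu=\mathrm{Law}(Y_{J_1}\mid\mathcal G,Y_J),\qquad \beta=\mathbb E\,\mathrm{KL}\big(\nu\,\|\,\mathcal N(\rho Y_J,\sigma^2I)\big).$$

Consider the expected divergence of $\mathrm{Law}(Y_{J_1},Y_{J_2}\mid\mathcal G)$ from that Gaussian product. The chain rule, with the sum revealed first, shows that it equals $k(J)+\beta$. With $Y_{J_1}$ revealed first, it is at most $k(J_1)+k(J_2)$. The latter uses convexity and $\sigma(\mathcal G,Y_{J_1})\subseteq\mathcal G_{J_2}$. Adding the variance identity for the mean drifts, we obtain
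$$D(J_1,J_2)\ge\beta+\frac{p_{J_1}p_{J_2}}{p_J}\,\mathbb E\|\bar u_{J_1}-\bar u_{J_2}\|^2.\tag{5}$$
Thus $\Phi$ is subadditive, and (a) follows from (4).

For (b), let $v=\bar u_{J_0}$, and let $\mathcal F$ be generated by the states and batches before $J_1$. The vector $v$ is $\mathcal F$-measurable, and $B_{J_1}$ is independent of $\mathcal F$. The law of $Y_{J_1}$ given $\mathcal G$ depends only on $B_{J_1}$ and the starting state. Therefore
$$\iota(J_1)=I(B_{J_1};Y_{J_1}\mid\mathcal F)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y_{J_1}\mid\mathcal G)\,\|\,\mathcal N(p_{J_1}v,p_{J_1}I)\big).\tag{6}$$

The noise $\zeta=Y_J-p_J\bar u_J$ has law $\gamma_{p_J}$ and is independent of $\mathcal G$. Given $\mathcal G$, the first measure in (6) is the average of $\nu$. The second is the average of $\mathcal N(\rho\zeta+p_{J_1}v,\sigma^2I)$, because $\rho^2p_J+\sigma^2=p_{J_1}$. Joint convexity gives
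$$\iota(J_1)\le\mathbb E\,\mathrm{KL}\big(\nu\,\|\,\mathcal N(\rho\zeta+p_{J_1}v,\sigma^2I)\big).$$

If $\nu$ has mean $\bar\nu$, then
$$\mathrm{KL}(\nu\|\mathcal N(m,\sigma^2I))=\mathrm{KL}(\nu\|\mathcal N(\bar\nu,\sigma^2I))+\frac{\|\bar\nu-m\|^2}{2\sigma^2}.$$
It follows that
$$\mathrm{KL}(\nu\|\mathcal N(m',\sigma^2I))\le2\,\mathrm{KL}(\nu\|\mathcal N(m,\sigma^2I))+\frac{\|m-m'\|^2}{\sigma^2}.$$
Take $m=\rho Y_J$ and $m'=\rho\zeta+p_{J_1}v$, whose difference is $p_{J_1}(\bar u_J-v)$. Then
$$\iota(J_1)\le2\beta+\frac{p_{J_1}^2}{\sigma^2}\,\mathbb E\|\bar u_J-\bar u_{J_0}\|^2.$$
Both $p_{J_1}^2/\sigma^2$ and $p_{J_0}p_J/(p_{J_0}+p_J)$ have order $h$. Applying (5) to the pairs $(J_1,J_2)$ and $(J_0,J)$ proves (b). ∎

These decreases telescope over time scales. At some scale, the windows must therefore retain little information.

**Lemma 3 (Choice of scale).** Let $H>0$ and let $\kappa\ge1$ be an integer with $2^\kappa H\le\mathcal E$. There is a deterministic family $\mathcal J$ of disjoint windows, each of length at most $2^{\kappa+1}H$, that covers every step with $p_t\le H$ and satisfies
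$$\sum_{J\in\mathcal J}\iota(J)\lesssim\mathcal E/\kappa.$$

**Proof:** Lay the steps end to end on $[0,\mathcal E]$ according to their lengths. For real $s$, let $J(s,h)$ consist of the steps that start in $[s,s+h)$. Each step belongs to $J(s,h)$ for a set of $s$ of measure $h$. By Lemma 2(a),
$$F(h):=\frac1h\int_{\mathbb R}\Phi(J(s,h))\,ds\in[0,2\mathcal E].$$
Moreover,
$$\frac1h\int_{\mathbb R}D\big(J(s,h),J(s+h,h)\big)\,ds=2F(h)-2F(2h).\tag{7}$$

Fix $h\in\{2H,4H,\dots,2^\kappa H\}$. Mark the points $0$ and $\mathcal E$ and the endpoints of all steps longer than $h/2$. Let $m(h)$ be the number of marks. Call $s$ *bad* if it lies within distance $3h$ of a mark. We define a cost $c(s,h)$ in two cases.

- If $s$ is bad, replace $J(s,h)$ by the singletons of its steps with $p_t\le H$. Their total length is at most $2h$. By (4), their total information $c(s,h)$ is at most $h$.
- Otherwise, keep $J(s,h)$ and put $c(s,h)=\iota(J(s,h))$.

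Suppose that $s$ is not bad and $J(s,h)$ is nonempty. Then $[s-3h,s+3h]$ contains the start of a step and no mark. It therefore lies inside $(0,\mathcal E)$ and meets no step longer than $h/2$. The windows $J(s-2h,2h)$, $J(s,h)$ and $J(s+h,h)$ have lengths within $h/2$ of $2h$, $h$ and $h$, so Lemma 2(b) applies to them.

The bad set has measure at most $6h\,m(h)$. Using (7) at scales $h$ and $2h$, we get
$$\frac1h\int_{\mathbb R}c(s,h)\,ds\lesssim F(h)-F(4h)+h\,m(h).\tag{8}$$
Sum this over the $\kappa$ values of $h$. The differences telescope to at most $4\mathcal E$, and
$$\sum_hh\,m(h)\le2\sum_hh+2\sum_t\sum_{h<2p_t}h\le12\mathcal E.$$
Hence the left side of (8) is $O(\mathcal E/\kappa)$ for some $h$. That side is the average of $\sum_{l\in\mathbb Z}c(s+lh,h)$ over $s\in[0,h)$. An offset $s$ whose cost is at most the average gives the required family. ∎

Lemma 3 saves one logarithm. The second comes from the information needed to single out an example that was unlikely to be in a given window.

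**Lemma 4 (From information to leakage).** Let $\mathcal J$ be a family of disjoint windows covering $R\subseteq[T]$. Suppose that $|R\cap J|\le M$ for all $J\in\mathcal J$ and that $M\tau\le1/2$. For every $K\ge2$,
$$\frac1n\sum_i\mathrm{TV}(P_i^\emptyset,P_i^R)\lesssim\frac{\sum_{J\in\mathcal J}\iota(J)}{n\log K}+\tau K\sqrt{M|R|}+\frac{\tau|R|}{K}.$$

**Proof:** All expectations refer to the unbanned chain. For $J=\{s+1,\dots,t\}\in\mathcal J$, let $\chi_{i,J}$ indicate that $i$ is sampled during $R\cap J$. Put
$$q_J=\mathbb E\chi_{i,J}\le\tau|R\cap J|,\qquad \pi_{i,J}=\mathbb E[\chi_{i,J}\mid x_s,x_t],\qquad \epsilon_{i,J}=\frac{\pi_{i,J}-q_J}{1-q_J}.$$
By Bayes' rule, banning $i$ on $R\cap J$ multiplies the transition density from $x_s$ to $x_t$ by $1-\epsilon_{i,J}$.

Discard the states interior to the windows. On the remaining chain, the likelihood ratio of the banned law is $Z=\prod_J(1-\epsilon_{i,J})$, and the $\epsilon_{i,J}$ are martingale differences. Let $Z^*$ be this product stopped when it first exceeds $2$. Then
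$$\mathrm{TV}(P_i^\emptyset,P_i^R)\le\mathbb E(1-Z)_+\le\mathbb E|1-Z^*|.$$
The variable $1-Z^*$ is a sum of the $\epsilon_{i,J}$ with predictable weights in $[0,2]$.

Put $\theta=K^2M\tau$. Split each $\epsilon_{i,J}$ according to whether $\pi_{i,J}\le\theta$. The first part is bounded by $2\theta$ in absolute value and has mean absolute value at most $4q_J$, so its second moment is at most $8\theta q_J$. The second part lies between $0$ and $\pi_{i,J}\mathbf 1\{\pi_{i,J}>\theta\}$. Center both parts conditionally on the past. Orthogonality for the first and the triangle inequality for the second give
$$\mathrm{TV}(P_i^\emptyset,P_i^R)\le2\sqrt{8\theta\tau|R|}+4\sum_J\mathbb E\big[\pi_{i,J}\mathbf 1\{\pi_{i,J}>\theta\}\big].\tag{9}$$

Now fix $J$ and let $U=\{i:\pi_{i,J}>\theta\}$, which is a function of $(x_s,x_t)$. Since $\sum_i\pi_{i,J}\le Mb$, we have $|U|\le n/K^2$. With $X=\sum_{r\in R\cap J}|B_r\cap U|$,
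$$\mathbb E\sum_{i\in U}\pi_{i,J}=\mathbb E\sum_{i\in U}\chi_{i,J}\le\mathbb EX.$$
Exponential moments of a sum sampled without replacement are at most those with replacement (Hoeffding 1963, Theorem 4). So if $B_J$ were independent of $(x_s,x_t)$, we would have $\log\mathbb EK^X\le b|R\cap J|/K$. Their actual mutual information is $\iota(J)$, because $B_J$ is independent of $x_s$. The Donsker–Varadhan inequality yields
$$(\log K)\,\mathbb EX\le\iota(J)+b|R\cap J|/K.$$
Average (9) over $i$ and substitute this bound. ∎

Combining these lemmas gives the improved upper bound.

**Theorem 2.** $\displaystyle\Delta_{\rm avg}\lesssim\frac1n\Big(\sqrt{\mathcal E}+\frac{\mathcal E}{\Lambda(b+\Lambda)}\Big)$.

**Proof:** Theorem 1 suffices if $b\ge\Lambda$ or if $\mathcal E$ is below an absolute constant. The claim is trivial if $\mathcal E>n^2$. We may therefore assume that $\mathcal E$ is large, $\mathcal E\le n^2$, and $b<\Lambda\le\log(e+\mathcal E)$.

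Apply Lemma 3 with $H=\mathcal E^{1/8}$ and $\kappa=\lfloor\log_2H\rfloor$. Let $R=\{t:1<p_t\le H\}$, so that $|R|\le\mathcal E$. Each window contains at most $M=2H^2$ steps of $R$, and $M\tau\le2b\,\mathcal E^{-1/4}\le1/2$. Lemma 4 with $K=H$ gives
$$\frac1n\sum_i\mathrm{TV}(P_i^\emptyset,P_i^R)\lesssim\frac{\mathcal E}{n\log^2\mathcal E}+\frac{b\,\mathcal E^{7/8}}n.$$
Next ban $i$ at the steps longer than $H$. This costs at most $b\,\mathcal E^{7/8}/n$ by Lemma 1(a). Banning it at the remaining steps costs $O(\sqrt{\mathcal E}/n)$ by Lemma 1(b) with $\theta=1$.

Since $b\lesssim\log\mathcal E$, the total is $O(\mathcal E/(n\log^2\mathcal E))$. The claim follows from $\Lambda(b+\Lambda)\lesssim\log^2\mathcal E$. ∎

### 2.4 Lower Bounds and Optimal Rates

The following examples are constructed in Section 4. Each has a $C^\infty$ loss, starts at $w_0=0$, and uses a constant step of length $p=\alpha L^2$.

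**Lemma 5 (Examples).** There are absolute constants $K_0\ge1$ and $T_0$ such that the following hold for all $1\le b<n$.

(a) For every $p>0$, there is a one-step instance with $\mathrm{gen}\gtrsim C\min\{b,\sqrt p\}/n$.

(b) If $T\ge T_0$ and $p\ge K_0b^2\log T$, there is an instance with $\delta_1(S)\gtrsim\min\{1,Tb/n\}$ for some dataset $S$.

(c) Let $T\ge T_0$, let $1\le r\le T/2$ be an integer, and put $\eta=\min\{1,Tb/(nr)\}$. If
$$p\ge K_0\Big(b^2\log T+\frac{b\log^2T}{r}\Big),$$
there is an instance with $\mathrm{gen}\gtrsim C\eta$. Moreover, $w_T$ determines a set of $\mathcal D$-measure at most $1/T$ that contains any given $z_i$ with probability $\gtrsim\eta$.

Together with the upper bounds, these examples give our main result.

**Theorem 3 (Optimal rates).** For all $1\le b<n$ and $\mathcal E>0$,
$$G\asymp\Delta_{\rm avg}\asymp\min\Big\{1,\ \frac1n\Big(\sqrt{\mathcal E}+\frac{\mathcal E}{\Lambda(b+\Lambda)}\Big)\Big\},$$
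$$\Delta_{\max}\asymp\min\Big\{1,\ \frac1n\Big(\sqrt{\mathcal E}+\frac{\mathcal E}{b\Lambda}\Big)\Big\}.$$

**Proof:** The upper bounds follow from Theorems 1 and 2 and from (2). For the lower bounds, put $y=\mathcal E/b^2$. If $y$ is below an absolute constant, both rates are $O(\sqrt{\mathcal E}/n)$, and Lemma 5(a) with (2) suffices.

Assume now that $y$ is large. The term $\sqrt{\mathcal E}$ can be dropped from both rates, because for $y\ge1$,
$$\frac{\mathcal E}{\Lambda(b+\Lambda)}\ge\frac{by}{2\Lambda^2}\gtrsim b\sqrt y=\sqrt{\mathcal E}.\tag{10}$$
Apply Lemma 5(c) with $r=1$, $T=\lfloor\mathcal E/(K_0b\Lambda(b+\Lambda))\rfloor$ and $p=\mathcal E/T$. We have $T_0\le T\le y$, so $\log T\le\Lambda$ and the condition on $p$ holds. This gives the lower bound on $G$, and hence on $\Delta_{\rm avg}$. Lemma 5(b) with $T=\lfloor y/(K_0\Lambda)\rfloor$ gives the lower bound on $\Delta_{\max}$ in the same way. ∎

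The rate can also be determined when a large constant step is prescribed.

**Theorem 4 (Constant steps).** Fix $T\ge T_0$ and a step length $p\ge2K_0b^2\log T$. Over all losses and distributions,
$$\sup\frac{|\mathrm{gen}|}{C}\asymp\min\Big\{1,\ \frac{Tb}n,\ \frac{Tp}{n\log^2T}\Big\}.$$

**Proof:** Lemma 1(a) gives the upper bound $Tb/n$. Theorem 2, (10) and $\Lambda\ge\log T$ give the last term. For the lower bound, use Lemma 5(c) with $r=\lceil2K_0b\log^2T/p\rceil\le\lceil\log T\rceil$. ∎

**Corollary 1 (Leakage without overfitting).** Let $n$ be large, $b=1$, $T=n$, and $4K_0\log n\le p\le\log^2n$. Every instance satisfies $|\mathrm{gen}|\lesssim Cp/\log^2n$, and this order is attained. Nevertheless, there is one instance in which $\delta_1(S)\gtrsim1$ for some dataset and
$$I(w_T;z_i)\gtrsim p/\log n\qquad\text{for every }i.$$

**Proof:** The first claim is Theorem 4. For the second, take its example with step length $p/2$. By Lemma 5(c), some event in $(w_T,z_i)$ has probability $a\gtrsim p/\log^2n$ under the joint law and at most $1/n$ under the product law. Apply Donsker–Varadhan to $\frac12\log n$ times its indicator. This gives $I(w_T;z_i)\ge\frac a2\log n-n^{-1/2}$.

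Now add the loss of Lemma 5(b), also with step length $p/2$, on separate parameter coordinates and a separate data coordinate. Let that data coordinate be constant under $\mathcal D$. The squared gradient bounds add, and both lower bounds persist by data processing. ∎

### 2.5 Discussion on Our Results

**The step-size hypothesis cannot be dropped.** For $b=1$, $T=n$ and $p=\log^2n$, Corollary 1 gives $\mathrm{gen}\gtrsim C$. The expression in Theorem 2 of Wu et al. is then $\sqrt2\,C\log n/\sqrt n$. Their Theorem 3 gives the same value, since a loss bounded by $C$ is $C$-subgaussian. Both statements need a restriction such as the condition $p_t\lesssim b^2$ of their Lemma 1. Under that restriction, Lemma 1(b) recovers their rate.

**Both of the unified routes lose their force before overfitting begins.** When $\log n\ll p\ll\log^2n$, one pass of SGLD with $b=1$ generalizes on every instance. In the instance of Corollary 1, the worst-case Hellinger distance stays bounded away from zero, as does every Rényi divergence of order at least $1/2$. The individual mutual information tends to infinity. These are the exact values for the last iterate, so sharper accounting cannot reduce them.

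**A weaker leakage notion gives the exact rate.** Theorem 3 supports the suggestion of Wu et al. that a different privacy notion can do better. Total variation, averaged over the examples, matches the worst-case generalization error for all $(n,b,\mathcal E)$.

**The optimality is with respect to the stated parameters.** The example in Lemma 5(c) has high dimension, $C\asymp b\sqrt T\log T$, and no uniform bound on second derivatives. It does not exclude better bounds that use dimension or curvature, or that are nonlinear in $C$. We do not determine the optimal rate for unbounded subgaussian losses.

### 2.6 Comparisons with Previous Works

For arbitrary steps, Pensia, Jog, and Loh (2018) obtain $O(C\sqrt{\mathcal E/n})$. For $b=1$, Mou et al. (2018) also obtain $O(C(k_0+\sqrt{\mathcal E})/n)$ when only the first $k_0$ steps are large. The strongest unrestricted bound known to us is that of Negrea et al. (2019). Expressed through $L$, it is
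$$O\Big(C\min\Big\{\sqrt{\mathcal E/(nb)},\ \frac1n\sum_t\sqrt{p_t}\Big\}\Big).$$
For one pass with $b=1$, all of these become uninformative at $p\asymp1$. Our bound remains informative up to $p\asymp\log^2n$, and no bound in these parameters can go further.

The closest constructions are those of Annamalai (2024), Cebere, Bellet, and Papernot (2024), and Steinke et al. (2025). They show that the last iterate can reveal as much about one planted example as the whole trajectory does. Lemma 5(b) is a simple example of that kind. Theorem 2 shows that, with bounded gradients and small batches, this level of leakage cannot be reached for all examples at once.

## 3 Related Work

**Generalization Bounds of SGLD.** The individual mutual information bound is due to Bu, Zou, and Veeravalli (2019). Inequality (2) is the usual passage from total variation stability to generalization (Bassily et al. 2016). Time-independent bounds are known under smoothness and dissipativity (Farghly and Rebeschini 2021) and in continuous time (Harel et al. 2025). They do not cover the losses and step sizes considered here.

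**Privacy Issues in SGLD.** Hiding the intermediate iterates improves worst-case privacy under convexity or on bounded domains (Feldman et al. 2018; Altschuler and Talwar 2022; Asoodeh and Diaz 2023). Theorem 2 needs neither assumption, but it controls the average over examples.

**Proof Techniques.** Lemma 2 uses the Gaussian bridge decomposition familiar from Lévy's construction of Brownian motion. Charging information once at each time scale resembles the information-transfer method of Pătraşcu and Demaine (2006). Keeping a step counter in the parameters is a known device (Abbe et al. 2021; Steinke et al. 2025).

## 4 Worst-Case Examples

This section proves Lemma 5. We first reduce the task to time-dependent Lipschitz losses, then describe the main example, and finally analyze all three examples.

### 4.1 Settings

Rescaling $w$ changes $\alpha$ and $L$ while preserving $\alpha L^2$, so we may take $\alpha=1/2$. Consider the chain
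$$x^0=0,\qquad x^s=x^{s-1}-\frac1b\sum_{i\in B_s}\nabla f_s(z_i,x^{s-1})+\xi^s,\quad s=1,\dots,T,\tag{11}$$
whose output is evaluated by a further function $f_{T+1}$. In this section, superscripts denote time.

**Lemma 6 (A single smooth loss).** Let the data space be finite. Suppose that $f_1,\dots,f_{T+1}$ are bounded by $A$ and $\Gamma$-Lipschitz in $x$, and that $f_1$ is smooth near $0$. For every $\varepsilon>0$, there is a $C^\infty$ loss $\ell(z,(x,y))$ with $|\ell|\le2A$ and $\|\nabla\ell\|\le3\Gamma$ that has the following property. On every dataset of size $n$ or $n-1$, SGLD with $\alpha=1/2$ and $w_0=0$ can be coupled with (11) so that, with probability at least $1-\varepsilon$,
$$w_T=(x^T,y^T)\qquad\text{and}\qquad\max_z|\ell(z,w_T)-2f_{T+1}(z,x^T)|\le\varepsilon.$$

**Proof:** For $s\ge1$, $x^s$ has a density, so the gradients in (11) exist almost surely. Mollifying the $f_s$ preserves both bounds. As the mollification radius tends to zero, the functions converge uniformly. Their gradients converge almost everywhere, and also at $0$ for $f_1$. Coupling the Gaussian steps successively and using dominated convergence, the laws of the chains converge in total variation. There are finitely many datasets, so we may assume that the $f_s$ are smooth.

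Choose a smooth $\phi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/4,1/4]$ and is supported in $(-1/2,1/2)$. For $y\in\mathbb R^{d'}$, set
$$\ell(z,(x,y))=2\sum_{s=0}^T\phi\big(\|y\|^2/d'-s\big)f_{s+1}(z,x).$$
At most one summand is nonzero. The gradient in $x$ has norm at most $2\Gamma$. The gradient in $y$ has norm $O(A\sqrt{T/d'})$, which is at most $\Gamma$ for large $d'$.

As long as $\big|\|y^s\|^2/d'-s\big|<1/4$, the coordinate $y$ performs a Gaussian random walk and $x$ follows (11). By the law of large numbers, this holds for all $s\le T$ with probability tending to one as $d'\to\infty$. ∎

It therefore suffices to analyze (11), with step length $p=O(\Gamma^2)$. We now describe the example for Lemma 5(c). Write $[u]_A$ for $u$ clipped to $[-A,A]$.

**Datasets.** Let $d=\lceil1000\log T\rceil$. Choose a set $\mathcal C\subset\{\pm1\}^d$ of $T^2$ codewords with $\langle c,c'\rangle\le d/8$ whenever $c\ne c'$. Such a set exists because a random choice fails with probability at most $T^4e^{-d/128}<1$. An example $z=(j,c)$ is uniform on $[10b]\times\mathcal C$, and we call $j$ its *slot*.

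**Model Setup.** Let $\mathcal T$ be the set of multiples of $r$ in $[1,T/2]$. The parameter has a *cell* $x_{j,t}\in\mathbb R^d$ for each slot $j$ and each $t\in\mathcal T$. This cell is gradually erased before time $t$, receives data at time $t$, and is amplified afterwards.

At a step $s\le t$, put $a=t-s+1$ and define the cell potential
$$V_{s,t}(x)=\frac1a\int_0^{\|x\|}\min\{u,2\sqrt{ad}\}\,du.$$
This equals $\|x\|^2/(2a)$ when $\|x\|\le2\sqrt{ad}$. At a step $s>t$, put $a=s-t$ and define
$$V_{s,t}(x)=-\frac1{\sqrt a}\max_{c\in\mathcal C}\langle c,x\rangle.$$
For $s\le T$, the training loss is
$$f_s((j,c),x)=\sum_{j'=1}^{10b}\Big[\sum_{t\in\mathcal T}V_{s,t}(x_{j',t})-\mu_s\Big]_{K_2d\sqrt T}-b\,\mathbf 1\{s\in\mathcal T\}\,\big[\langle c,x_{j,s}\rangle\big]_{3d}.\tag{12}$$
The deterministic numbers $\mu_s$ and the absolute constant $K_2$ are chosen below.

**Attack Setup.** The evaluation loss tests whether an example has been stored. Put
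$$\psi((j,c),x)=\min\Big\{1,\Big(\frac{2\max_{t\in\mathcal T}\langle c,x_{j,t}\rangle}{d\sqrt T}-1\Big)_+\Big\},\qquad f_{T+1}=-bd\sqrt T\,\psi.$$

Each $V_{s,t}$ is $2\sqrt{d/a}$-Lipschitz, and different cells use different coordinates. For each $s$, we have $\sum_{t\in\mathcal T}1/a\lesssim1+(\log T)/r$. The data-dependent terms are $2b\sqrt d$-Lipschitz. Hence Lemma 6 applies with
$$A\lesssim bd\sqrt T,\qquad \Gamma^2\lesssim b^2\log T+\frac{b\log^2T}{r}.\tag{13}$$

### 4.2 Result

**Proof of Lemma 5(c):** Write $z_i=(j_i,c_i)$. Condition on all batches and on $z_1$. Fix a slot $j$ and omit it from the notation. Its cells evolve without interaction with the cells of other slots.

*Step 1: the intended trajectory.* Let $\xi_t^s$ be the noise added to cell $t$ at step $s$. Put $\sigma_a=\sum_{l=1}^al^{-1/2}$ and $g_{t,a}=\sum_{l=1}^a\xi_t^{t+l}$. Starting from $x_t^0=0$, define
$$
\begin{aligned}
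x_t^s&=\Big(1-\frac1{t-s+1}\Big)x_t^{s-1}+\xi_t^s&&(s<t),\\
x_t^t&=\sum_{i\in B_t:\,j_i=j}c_i+\xi_t^t,\\
x_t^{t+a}&=x_t^t+\sigma_ac_t^*+g_{t,a}&&(a\ge1).
\end{aligned}\tag{14}
$$
Here $c_t^*$ is the almost surely unique maximizer of $\langle c,x_t^t\rangle$ over $\mathcal C$. Let $N_t$ be the number of examples in the middle sum. With all sums over $t\in\mathcal T$, define
$$Q_s=\sum_{t\ge s}\frac{\|x_t^{s-1}\|^2}{2(t-s+1)}-\sum_{t<s}\frac{\langle c_t^*,g_{t,s-t-1}\rangle}{\sqrt{s-t}},\qquad \mu_s=\mathbb EQ_s-\sum_{t<s}\frac{d\,\sigma_{s-t-1}}{\sqrt{s-t}}.$$
The first sum in $Q_s$ depends only on the noise, and the second has conditional mean zero. So $\mu_s$ does not depend on the data, the batches or the slot.

*Step 2: a good event.* Call the slot *good* if the trajectory (14) satisfies the following four conditions.

1. $\|x_t^{s-1}\|<2\sqrt{(t-s+1)d}$ for all $s\le t$.
2. $|\langle c,\xi_t^t\rangle|\le d/8$ and $|\langle c,g_{t,a}\rangle|\le d\sqrt a/8$ for all $c,t,a$.
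3. $|Q_s-\mathbb EQ_s|\le d\sqrt T$ for all $s$.
4. $\sum_t(N_t+1)^3\le K_1T$.

For Condition 1, $x_t^{s-1}$ is centered Gaussian with covariance $v_aI$, where $a=t-s+1$. The recursion $v_{a-1}=(1-1/a)^2v_a+1$, started at $v_t=0$, gives $v_a\le a+1\le2a$. Each inequality therefore fails with probability at most $\mathbb P(\chi_d^2\ge2d)\le(2/e)^{d/2}\le T^{-100}$.

Condition 2 consists of at most $T^4$ inequalities. Each fails with probability at most $2e^{-d/128}\le2T^{-7}$.

For Condition 3, the first sum in $Q_s$ combines at most $Td$ independent squared standard Gaussians with weights in $[0,1]$. Such a sum deviates from its mean by more than $2\sqrt{Tdu}+2u$ with probability at most $2e^{-u}$ (Laurent and Massart 2000, Lemma 1). Given the $c_t^*$, the second sum is centered Gaussian with variance at most $Td$. Taking $u=3\log T\le0.003d$, we find that Condition 3 fails with probability at most $4T^{-2}$.

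For Condition 4, each $N_t$ is stochastically at most $1+\mathrm{Bin}(b,1/(10b))$. Thus $\mathbb E(N_t+1)^3$ is bounded by an absolute constant. By Markov's inequality, the condition holds with probability at least $0.99$ for a suitable absolute constant $K_1$.

For large $T$, the slot is therefore good with probability at least $0.98$.

*Step 3: a good slot follows (14).* For $c\ne c_t^*$ and $a\ge1$, Condition 2 and $\sigma_a\ge\sqrt a$ give
$$\langle c_t^*-c,\,x_t^{t+a}\rangle\ge\tfrac78d\sigma_a-\tfrac14d\sqrt a>0.$$
So the maximizing codeword never changes. Also, $|\langle c,x_t^t\rangle|\le(N_t+1)d$ for every $c$. Conditions 1, 3 and 4 and Hölder's inequality now give
$$
\begin{aligned}
\Big|\sum_tV_{s,t}(x_t^{s-1})-\mu_s\Big|&\le d\sqrt T+d\sum_{t<s}\frac{N_t+1}{\sqrt{s-t}}\\
&\le d\sqrt T+d\,(K_1T)^{1/3}(4T^{1/4})^{2/3}.
\end{aligned}
$$
With $K_2=2+(16K_1)^{1/3}$, the first clipping in (12) is inactive along (14). The second is inactive because $|\langle c,x_t^{t-1}\rangle|<2d$ by Condition 1.

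The gradients of (12) thus produce exactly the updates in (14). In particular, at $s=t$ the quadratic potential erases the cell and the data term writes the codewords. By induction on $s$, the chain (11) agrees with (14) on this slot.

*Step 4: reading the cells.* At the final time, every cell has age $a\in[T/2,T]$. For large $T$, we have $1.4\sqrt T\le\sigma_a\le2\sqrt T$ and $N_t+1\le(K_1T)^{1/3}\le\sqrt T/8$. On a good slot, therefore,
$$\langle c_t^*,x_t^T\rangle\ge d\sqrt T,\qquad \langle c,x_t^T\rangle\le\tfrac12d\sqrt T\quad(c\ne c_t^*).$$
Hence $\psi((j,c),x^T)$ equals $1$ if $c$ is one of the $c_t^*$, and equals $0$ otherwise.

*Step 5: the generalization error.* Let $z'$ be a fresh example. By exchangeability, the generalization error of (11) under $f_{T+1}$ is
$$bd\sqrt T\;\mathbb E\big[\psi(z_1,x^T)-\psi(z',x^T)\big].$$
Condition on the batches. If no $B_t$ with $t\in\mathcal T$ contains $1$, then $x^T$ is independent of $z_1$, and the conditional expectation is zero.

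Otherwise, fix such a $t$. With probability at least $0.9$, no other example of $B_t$ shares the slot of $z_1$. If that slot is also good, Condition 2 gives $c_t^*=c_1$. So $\psi(z_1,x^T)=1$ with probability at least $0.88$. On the other hand, a good slot accepts at most $T$ of the $T^2$ codewords, so the conditional mean of $\psi(z',x^T)$ is at most $0.02+1/T$.

This second case has probability $1-(1-\tau)^{|\mathcal T|}\gtrsim\eta$. The generalization error is therefore $\gtrsim bd\sqrt T\,\eta$. By (13) and Lemma 6 with small $\varepsilon$, we obtain $\mathrm{gen}\gtrsim C\eta$ at the claimed step length.

Finally, consider the set of pairs $(j,\arg\max_c\langle c,x_{j,t}^T\rangle)$ over all $j$ and $t$. It has $\mathcal D$-measure at most $1/T$. The argument above shows that it contains $z_1$, and by symmetry any given $z_i$, with probability $\gtrsim\eta$. ∎

**Proof of Lemma 5(b):** Let $z\in\{0,1\}$, $x\in\mathbb R$ and $\rho=10\sqrt{\log T}$. At every step use
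$$f(z,x)=\tfrac12\,\mathrm{dist}(x,\rho\mathbb Z)^2-zb\rho\,[x]_{\rho/2}.$$
This function is bounded and $2b\rho$-Lipschitz. Take $S=(1,0,\dots,0)$.

For large $T$, all the noises satisfy $|\xi^s|<\rho/2$ with probability at least $0.9$. On that event, $x^s=\xi^s$ until example $1$ is first sampled, and $x^s=\rho+\xi^s$ from that step on.

Conditioned on example $1$ never being sampled, the output has the law obtained on $S^{-1}$. Conditioned on it being sampled, the event $\{x^T>\rho/2\}$ separates the output from that law by at least $0.8$. Hence $\delta_1(S)\ge0.8(1-(1-\tau)^T)$, and Lemma 6 completes the proof. ∎

**Proof of Lemma 5(a):** Let $z$ be uniform on $[N]$ and let $w\in\mathbb R^N$. Put $\ell(z,w)=-2\Gamma\sin w_z$ with $\Gamma=\min\{b,\sqrt{p/2}\}$. Then $C=2\Gamma$, and a step with $\alpha=1/2$ has length at most $p$. That step outputs $\frac\Gamma b\sum_{i\in B_1}e_{z_i}+\xi_1$.

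As $N\to\infty$, the training examples and a fresh example are distinct with probability tending to one. Therefore
$$\mathrm{gen}/C\to\tau e^{-1/2}\sin(\Gamma/b)\gtrsim\Gamma/n.$$
A sufficiently large $N$ gives the claim. ∎

## 5 Conclusion

We determined, up to absolute constants, the best generalization bound for SGLD in the parameters used by Wu et al. With single-example batches, worst-case privacy is lost at budget $n\log n$, while overfitting requires budget $n\log^2n$. The extra logarithm is the cost of protecting stored information from later noise. Leakage analysis recovers the optimal rate when leakage is measured at the last iterate, in total variation, and on average over the examples.
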